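# The L-curve corners that GKB-FP can miss: a sharp dimension-free bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid method GKB-FP aims at the largest convex fixed point of $\|r_\lambda\|_2/\|f_\lambda\|_2$, where $f_\lambda$ is the Tikhonov solution and $r_\lambda$ its residual. We ask whether Golub–Kahan projection can display one such point while concealing a larger one. A $4\times3$ example shows that it can, but we prove that a concealed corner is always very shallow. Consider standard-form regularization of an inconsistent system in exact arithmetic. Start GKB-FP, at any step, from the largest convex fixed point of the projected problem, and let $-\tau$, $0<\tau<1$, be the flattest slope of the projected L-curve. If the method misses a larger convex fixed point, then beyond that point the true L-curve is everywhere steeper than $-(1-\tau^2/32)$. Its tangent therefore turns less than one degree past slope $-1$, whatever the dimension, spectrum and noise. The coefficient $1/32$ is best possible. We also obtain a sufficient condition, involving only the projected problem, for no larger convex fixed point to be missed.

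**Keywords** Tikhonov regularization · Golub–Kahan bidiagonalization · L-curve · Fixed-point method

**Mathematics Subject Classification** 65F22 · 65F10

## 1 Introduction

We consider large discrete ill-posed problems with unknown noise level, regularized by

$$
f_\lambda=\arg\min_{f\in\mathbb R^n}\{\|g-Af\|^2+\lambda^2\|f\|^2\},\qquad A\in\mathbb R^{m\times n},\quad r_\lambda=g-Af_\lambda, \tag{1.1}
$$

where $\|\cdot\|$ is the 2-norm. Two familiar choices of $\lambda$ are the corner of the L-curve [12] and Regińska's minimizer of $\|r_\lambda\|\,\|f_\lambda\|$ [14]. Bazán [1] computes the latter as a fixed point of $\phi(\lambda)=\|r_\lambda\|/\|f_\lambda\|$. An L-curve may have several corners, and those with small $\lambda$ can give badly undersmoothed solutions. For this reason Bazán and Francisco [4] recommend the *largest* convex fixed point.

Bazán and Borges [2] carried this rule over to large problems. Their algorithm, GKB-FP, replaces $\phi$ by the functions $\phi^{(k)}$ obtained from $k$ steps of Golub–Kahan bidiagonalization (GKB), and follows a fixed point as $k$ grows; see [3] for general-form problems. They prove that the parameters never increase. This makes the first choice irrevocable: if a larger fixed point emerges at a later step, the algorithm cannot return to it. Section 3.2 of [2] and the proof of Theorem 4.3 there identify the limit with the largest convex fixed point, but the argument does not exclude this possibility. We are thus led to ask whether corners can appear out of order and, if so, how pronounced a late corner can be.

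The closest earlier results enclose the L-curve and its curvature in ribbons computed by Gauss-type quadrature [5, 6]. These enclosures are a posteriori, with widths that depend on the problem and on $k$. Gazzola and Sabaté Landman [10] also use quadrature bounds for Regińska's criterion, but their convergence proof concerns the discrepancy principle. Surveys of hybrid methods are given in [7, 9]. We know of no result that limits what the projected L-curve can conceal merely because it already has a corner.

In this paper we prove such a result, for inconsistent systems and in exact arithmetic. Let $-\rho$ and $-\rho_k$ be the slopes of the true and projected L-curves. Suppose that $\rho_k(\lambda_0)\le\tau\le1$, and that $\rho$ has a local minimum at some $\lambda_1>\lambda_0$ with $\rho(\lambda_1)<1\le\rho_k(\lambda_1)$. Then

$$
\rho(\lambda_1)>\Bigl(1-\frac{\tau^2}{32}\Bigr)\rho_k(\lambda_1), \tag{1.2}
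$$

and $1/32$ cannot be replaced by a smaller number. Hence, as soon as one projected fixed point exists, every corner with larger $\lambda$ at which $\rho$ falls to $31/32$ is already visible in the projected problem. This holds however early the step $k$ is.

Section 2 collects facts about the projected problems, and Sect. 3 identifies the limit of GKB-FP. Inequality (1.2) and its consequences are proved in Sect. 4. Section 5 gives the counterexample and proves sharpness, and Sect. 6 contains conclusions.

## 2 Golub–Kahan projection and the value function

We assume exact arithmetic, $A^Tg\ne0$ and $g\notin\mathcal R(A)$. Let

$$
\mathcal K_k=\operatorname{span}\{A^Tg,\dots,(A^TA)^{k-1}A^Tg\},\qquad 1\le k\le\ell,
$$

where $\ell$ is the step at which these spaces stop growing. Let $B_k\in\mathbb R^{(k+1)\times k}$ be the lower bidiagonal GKB matrix. We write $f_\lambda^{(k)}$ for the minimizer of (1.1) over $\mathcal K_k$, $r_\lambda^{(k)}$ for its residual, and $r^{(k)}$ for the LSQR residual, which corresponds to $\lambda=0$.

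It is convenient to use the minimum value as a function of $x=\lambda^2$, as in [13]:

$$
F(x)=\|r_\lambda\|^2+x\|f_\lambda\|^2,\qquad F_k(x)=\|r^{(k)}_\lambda\|^2+x\|f^{(k)}_\lambda\|^2 .
$$

Then $F'=\|f_\lambda\|^2$ and $F-xF'=\|r_\lambda\|^2$, and likewise for $F_k$. If $0<\theta_1\le\dots\le\theta_k$ are the eigenvalues of $B_k^TB_k$, the SVD of $B_k$ gives

$$
F_k(x)=\delta+\sum_{i=1}^k w_i\frac{x}{x+\theta_i},\qquad \delta=\|r^{(k)}\|^2>0,\quad w_i\ge0. \tag{2.1}
$$

We shall need the following form of the classical Gauss remainder [11]. It reflects the collinearity of shifted residuals [8].

**Lemma 2.1** *With $z=A^Tr^{(k)}$ and $x>0$,*

$$
F_k(x)-F(x)=z^T(A^TA+xI)^{-1}z\;\prod_{i=1}^k(1+x/\theta_i)^{-2}. \tag{2.2}
$$

*Proof* For $k=\ell$ both sides vanish, so let $k<\ell$. The vector $z_x=A^Tg-(A^TA+xI)f_\lambda^{(k)}$ is orthogonal to $\mathcal K_k$. It equals $\Pi(A^TA)A^Tg$ for a polynomial $\Pi$ of degree at most $k$ with $\Pi(-x)=1$. So $\Pi$ is a multiple of the Lanczos polynomial, namely $\Pi(\theta)=\prod_i(\theta_i-\theta)/(\theta_i+x)$, and $z_x=z\prod_i(1+x/\theta_i)^{-1}$. Finally, $F_k-F=z_x^T(A^TA+xI)^{-1}z_x$. □

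## 3 The fixed point selected by GKB-FP

### 3.1 Fixed points and slopes

The L-curve $(\log\|r_\lambda\|,\log\|f_\lambda\|)$ has slope $-\rho(\lambda)$, where $\rho=\phi^2/\lambda^2$; see [1]. The function $\rho$ is rational and tends to infinity as $\lambda\to0$ and as $\lambda\to\infty$. Fixed points of $\phi$ are the zeros of $\rho-1$. A fixed point is *convex* if $\rho-1$ changes there from positive to negative, and *simple* if $\rho'\ne0$ there. With $h=F-2xF'$ we have

$$
\frac hF=\frac{\rho-1}{\rho+1}. \tag{3.1}
$$

The functions $\phi^{(k)}$, $\rho_k$ and $h_k$ are defined in the same way for the projected problem. We put $\tau_k=\min_{\lambda>0}\rho_k(\lambda)$.

### 3.2 The limit of the algorithm

By [2, (3.5) and Theorem 4.2], each $\phi^{(k)}$ is increasing, and $\phi=\phi^{(\ell)}\le\phi^{(k+1)}\le\phi^{(k)}$. GKB-FP starts from a fixed point $\lambda^{(p)*}$ of $\phi^{(p)}$. It obtains $\lambda^{(k+1)*}\le\lambda^{(k)*}$ by iterating $\phi^{(k+1)}$ from $\lambda^{(k)*}$. We take these inner iterations to convergence and denote the terminal value $\lambda^{(\ell)*}$ by $\lambda^\circ$.

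If $\bar\lambda$ is a fixed point of $\phi$ and $\lambda\ge\bar\lambda$, then $\phi^{(k)}(\lambda)\ge\phi(\bar\lambda)=\bar\lambda$. No iterate can therefore pass below $\bar\lambda$, and

$$
\lambda^\circ\ \text{ is the largest fixed point of }\phi\text{ in }(0,\lambda^{(p)*}]. \tag{3.2}
$$

The best available start is thus the largest convex fixed point of $\phi^{(p)}$. The small initial guess used in [2] need not produce it. It can, however, be found without further products with $A$, since the numerator of $h_p$ is a polynomial of degree $2p$ determined by $B_p$. It remains to see whether this start is good enough.

## 4 Convergence analysis

Fix $k$, and suppose that there are $0<\tau\le1$ and $0<\lambda_0<\lambda_1$ with

$$
\rho_k(\lambda_0)\le\tau,\qquad \rho(\lambda_1)<1\le\rho_k(\lambda_1),\qquad \lambda_1\text{ a local minimizer of }\rho. \tag{4.1}
$$

Rescale $A$ and $g$ so that $\lambda_1=1$ and $F_k(1)=1$. Put

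$$
y=1-x,\qquad c=h_k(1)\in[0,1),\qquad d=-h(1)>0,\qquad \epsilon=c+d .
$$

Our aim is to show that $\epsilon<\tau^2/64$. Primes on functions of $x$ denote $d/dx$.

### 4.1 Reduction to a quartic

We first replace $F_k$ by a rational function of degree at most two. The construction modifies the last entry of a $2\times2$ Jacobi matrix, a device familiar from Gauss–Radau quadrature [11].

**Lemma 4.1** *Assume (4.1). There exist $0\le\hat u_2\le\hat u_1<1$ and a function $\hat F=N/Q$, with $Q=(1-\hat u_1y)(1-\hat u_2y)$ and $\deg N\le2$, having the following properties. Write $S=\hat u_1+\hat u_2$, $v=\hat u_1\hat u_2$ and $\chi=1-S+v>0$.*

*(a) $\hat F(0)=\delta$, $\hat F'>0$ on $[0,1]$, and $\hat F=F_k+O(y^3)$.*

*(b) $S\le1$ and $v\le1/8$. Moreover $\hat F=F_k+O(y^4)$, or $v=1/8$, or $S=1$.*

*(c) $\hat F-(1+\tau)x\hat F'\le0$ at some $x_1\in(0,1)$.*

*(d) $Q^2(F_k-F)=\omega(y)=\sum_{j\ge0}\omega_jy^j$, where $\omega_j\ge0$ and $\sum_j\omega_j\le\delta\chi^2$.*

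*Proof* Let $u_i=1/(1+\theta_i)$. If $k=1$, append $u_2=0$ with $w_2=0$. By (2.1),

$$
F_k=\delta+x\sum_i\frac{w_iu_i}{1-u_iy},\qquad \sum_iw_iu_i=1-\delta>0 .
$$

After an orthogonal change of basis this reads $F_k=\delta+(1-\delta)x\,e_1^T(I-yJ)^{-1}e_1$. Here $J$ is symmetric with eigenvalues $u_i$, and $J_{1j}=0$ for $j>2$. Let $J_0$ be obtained by deleting the first row and column of $J$. Taking a Schur complement, we get

$$
F_k=\delta+(1-\delta)Z,\qquad Z=\frac xY,\qquad Y=1-J_{11}y-J_{12}^2y^2\sum_{j\ge0}(J_0^j)_{11}y^j .
$$

For $\gamma\in[J_{12}^2/J_{11},\,J_{22}]$, let $\hat u_1\ge\hat u_2$ be the eigenvalues of

$$
\hat J=\begin{pmatrix}J_{11}&J_{12}\\J_{12}&\gamma\end{pmatrix}.
$$

Monotonicity and Cauchy interlacing give $0\le\hat u_i\le u_i$. Choose the largest $\gamma$ for which $S\le1$ and $v\le1/8$. The left endpoint qualifies, because $\hat u_2=0$ there.

Define $\hat F,\hat Z,\hat Y$ with $\hat J$ in place of $J$. This replaces $(J_0^j)_{11}$ by $\gamma^j$ in the series for $Y$. Properties (a) and (b) follow, the first alternative in (b) holding when $\gamma=J_{22}$.

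Since $J_0$ is positive semidefinite, Jensen's inequality gives $(J_0^j)_{11}\ge J_{22}^j\ge\gamma^j$. Hence on $(0,1]$ we have $0<Y\le\hat Y$ and $Y'\ge\hat Y'$, and $\hat Y'$ is nonincreasing in $x$. Also

$$
F_k-(1+\tau)xF_k'=\delta+(1-\delta)\bigl[(1+\tau)Y'Z^2-\tau Z\bigr], \tag{4.2}
$$

and the same identity holds for $\hat F$. By (4.1), this expression is nonpositive at $x_0=\lambda_0^2$. Because $\hat Z(x_0)\le Z(x_0)<1=\hat Z(1)$, there is $x_1\in[x_0,1)$ with $\hat Z(x_1)=Z(x_0)$. As $\hat Y'(x_1)\le Y'(x_0)$, property (c) follows from (4.2).

By (2.2), $F_k-F$ is $\prod_i(1-u_iy)^{-2}$ times a series in $y$ with nonnegative coefficients. The series $(1-\hat u_iy)/(1-u_iy)$ also have nonnegative coefficients, so $\omega_j\ge0$. Letting $x\to0^+$ and using $F\ge0$ gives $\sum_j\omega_j\le\delta\chi^2$. □

Introduce

$$
t=\frac xy,\qquad s=1-S\in[0,1],\qquad \nu=\delta\chi>0,\qquad \pi_1=\tfrac12+s+\tfrac c2 .
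$$

Then $\chi=s+v>\nu$. Since $\hat F(0)=\delta$, $\hat F(1)=1$ and $\hat F'(1)=(1-c)/2$, we have

$$
Q/y^2=t^2+(1+s)t+\chi,\qquad N/y^2=t^2+\pi_1t+\nu .
$$

Let $T=xQ^2\hat F'$ and $W=Q^2(\hat F-2x\hat F')$. Using $x\,d/dx=t(1+t)\,d/dt$, we find

$$
T/y^4=t(1+t)\Bigl[\tfrac{1-c}2t^2+2(\chi-\nu)t+L+2\nu(1+s)\Bigr], \tag{4.3}
$$

$$
W/y^4=\nu\chi-Lt+t^2\bigl[c(1+t)^2+b_1(1+t)+b_2\bigr], \tag{4.4}
$$

where

$$
L=\pi_1\chi-3\nu(1+s),\qquad b_1=\tfrac12-2s-\tfrac c2+4\nu-4v,\qquad b_2=\nu(3+2s)-s\pi_1-(2s+c)v . \tag{4.5}
$$

By Lemma 4.1(a) and (c),

$$
W+(1-\tau)T\le0\quad\text{and}\quad T>0\qquad\text{at }x_1 . \tag{4.6}
$$

We record three consequences. First, (4.4) and (4.6) show that

$$
b_1,b_2\ge0\quad\Longrightarrow\quad L>0 . \tag{4.7}
$$

Second, if $b_1\ge0$, then $\nu\ge v+s/2-1/8$ by (4.5), and so

$$
L+b_2=v\bigl(\tfrac12-s-\tfrac c2\bigr)-\nu s\le(1-4s)\bigl(\tfrac v2+\tfrac s8\bigr). \tag{4.8}
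$$

Third, if $v=1/8$, then (4.5) can be rewritten as

$$
\nu=\tfrac s2+\tfrac c8+\tfrac{b_1}4,\qquad b_2=\tfrac32\nu+\tfrac c{16}(1-4s)+\bigl(\tfrac38+\tfrac s2\bigr)b_1 . \tag{4.9}
$$

### 4.2 Bounds for the coefficients

So far we have not used the local minimum of $\rho$. The next lemma shows that it forces the coefficients in (4.4) to grow with $\epsilon$.

**Lemma 4.2** *Assume (4.1). Then $s\le1/4$ and, with $\eta=(1-2s)\epsilon$,*

$$
\nu\chi\ge\tfrac15\eta,\qquad \nu\ge\tfrac87\eta,\qquad b_1\ge(\tfrac74-s)\epsilon\ge\tfrac74\eta,\qquad b_2\ge\tfrac94\eta .
$$

*Proof* By (4.4), $W/x^2=c+b_1y+b_2y^2+O(y^3)$. Hence Lemma 4.1(a) gives

$$
Q^2h_k/x^2=c+b_1y+\tilde b_2y^2+O(y^3),
$$

where $\tilde b_2=b_2$ if $\hat F=F_k+O(y^4)$. We expand the contributions of $h_k-h$ and $h$ separately.

By Lemma 4.1(d),

$$
\frac{Q^2(h_k-h)}{x^2}=\frac1{1-y}\Bigl\{\omega\Bigl[\frac1{1-y}+\sum_{i=1}^2\frac{4\hat u_i}{1-\hat u_iy}\Bigr]+2\frac{d\omega}{dy}\Bigr\}=\epsilon+E_1y+E_2y^2+\cdots .
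$$

Put $S_2=\hat u_1^2+\hat u_2^2=S^2-2v$ and $S_3=\hat u_1^3+\hat u_2^3=S^3-3Sv$. Since all $\omega_j\ge0$,

$$
\begin{aligned}
\epsilon&=(1+4S)\omega_0+2\omega_1,\\
E_1&\ge(2+4S+4S_2)\omega_0+(3+4S)\omega_1,\\
E_2&\ge(3+4S+4S_2+4S_3)\omega_0+(4+4S+4S_2)\omega_1 .
\end{aligned} \tag{4.10}
$$

By (3.1), the function $h/F=1-2xF'/F$ has a local minimum $-\beta\in(-1,0)$ at $x=1$. Thus $F=F(1)x^{1-a}+O(y^3)$ with $a=(1-\beta)/2\in(0,\tfrac12)$, and $h=-\beta F+\xi y^2+O(y^3)$ with $\xi\ge0$. Write $Q^2(1-y)^{-1-a}=1+K_1y+K_2y^2+\cdots$. As $d=\beta F(1)$, we obtain

$$
b_1=E_1-dK_1,\qquad \tilde b_2\ge E_2-dK_2,\qquad 0<d\le\epsilon . \tag{4.11}
$$

Here $K_1=1+a-2S$ and $K_2=S^2+2v+(1+a)(1+\frac a2-2S)$. The latter is convex in $a$, so evaluation at $a=0$ and $a=\frac12$ yields

$$
K_1\le2s-\tfrac12,\qquad K_2\le s^2+2v+\max\{0,\,s-\tfrac18\}. \tag{4.12}
$$

*Suppose that $s>1/4$.* We have

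$$
2+4S\ge(\tfrac32-2S)(1+4S),\qquad 3+4S\ge2(1-S)(1+4S).
$$

With (4.10), these give $E_1\ge(2s-\frac12)\epsilon$ and $E_2\ge2s\epsilon$. Since $v\le S^2/4$, (4.12) gives $K_2\le\frac32s^2+\frac38\le2s$. Therefore $b_1\ge0$ and $\tilde b_2\ge0$.

By Lemma 4.1(b), either $b_2=\tilde b_2$ or $v=1/8$. In the second case (4.9) gives $\nu\ge c/8$, and then $b_2\ge c(1-s)/4$. So $b_2\ge0$ in both cases. Now (4.8) gives $L\le0$, contrary to (4.7).

*Hence $s\le1/4$.* Using $v\le1/8$ and $S\le1$, we have

$$
2+4S+4S_2\ge(1+2S)^2\ge(S+\tfrac34)(1+4S),
$$

$$
3+4S+4S_2+4S_3\ge2+\tfrac52S+4S^2+4S^3\ge(S^2+\tfrac34S+\tfrac34)(1+4S).
$$

The coefficients of $\omega_1$ in the bounds for $E_1$ and $E_2$ exceed $2(S+\frac34)$ and $2(S^2+\frac34S+\frac34)$, respectively. Thus

$$
E_1\ge(\tfrac74-s)\epsilon,\qquad E_2\ge(\tfrac52-\tfrac{11}4s+s^2)\epsilon .
$$

Since $K_1\le0$ and $K_2\le\frac14+s+s^2$, (4.11) proves the bound for $b_1$ and gives

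$$
\tilde b_2\ge(\tfrac94-\tfrac{15}4s)\epsilon\ge\tfrac94\eta .
$$

Next, Lemma 4.1(d) and (4.10) yield

$$
\nu\chi\ge\omega_0+\omega_1\ge\frac{\epsilon}{5-4s}\ge\frac\eta5 .
$$

We have $\chi\le(1+8s)/8$ and, for $0\le s\le\frac14$,

$$
(1-2s)(1+8s)(5-4s)\le5+26s-88s^2<7 .
$$

It follows that $\nu\ge\frac87\eta$.

It remains to bound $b_2$ in the last two alternatives of Lemma 4.1(b). If $v=1/8$, then (4.9) gives $b_2\ge(\frac{12}7+\frac{21}{32})\eta>\frac94\eta$. If $S=1$, then $\eta=\epsilon$, and (4.5) gives $b_2=3\nu-cv\ge(\frac{24}7-\frac18)\eta$. □

### 4.3 Main results

We can now prove (1.2). The theorem also shows that the projected L-curve is convex at a concealed minimum.

**Theorem 4.3** *Under the assumptions of Sect. 2, condition (4.1) implies*

$$
\rho(\lambda_1)>\Bigl(1-\frac{\tau^2}{32}\Bigr)\rho_k(\lambda_1)\qquad\text{and}\qquad\frac{d\rho_k}{d\lambda}(\lambda_1)<0 .
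$$

*Proof* By Lemma 4.2, (4.7) and (4.8),

$$
0<L\le\frac{(1-4s)(1+2s)}{16}-\frac94\eta\le\eta\Bigl(\frac1{16\epsilon}-\frac94\Bigr). \tag{4.13}
$$

The identity in (4.8) also gives $v\ge2(L+b_2)$. So the coefficient of $t^2$ in (4.3) satisfies

$$
L+2\chi+2\nu s\ge L+2v\ge5L+4b_2\ge5L+9\eta .
$$

The coefficients of $t^3$ and $t^4$ in (4.3) are nonnegative. Consequently, for $t>0$,

$$
T/y^4\ge(L+\tfrac94\eta)t+(5L+9\eta)t^2,\qquad W/y^4\ge\tfrac15\eta-Lt+4\eta t^2 .
$$

By (4.6), there is $t>0$ with

$$
\eta\Bigl[\tfrac15+4t^2+(1-\tau)\bigl(\tfrac94t+9t^2\bigr)\Bigr]\le Lt\,[\tau-5(1-\tau)t]. \tag{4.14}
$$

In particular, the bracket on the right is positive.

Assume that $\epsilon\ge\tau^2/64$. By (4.13), we may replace $L$ in (4.14) by $\eta(4/\tau^2-9/4)$. Substituting $t=\tau\zeta$, we obtain

$$
\tfrac15-\bigl(4-\tfrac94\tau\bigr)\zeta+\bigl(20-20\tau+\tfrac74\tau^2+\tfrac94\tau^3\bigr)\zeta^2\le0 .
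$$

The discriminant of this quadratic in $\zeta$ is

$$
-\frac{\tau}{80}\,(160-293\tau+144\tau^2).
$$

It is negative, because $293^2<4\cdot160\cdot144$. This is a contradiction, so $\epsilon<\tau^2/64$.

Since $F(1)=1-\omega_0\ge1-\epsilon$, we have $\epsilon=c+\beta F(1)\ge c+\beta(1-\epsilon)$. Hence, by (3.1),

$$
1-\frac{\rho(\lambda_1)}{\rho_k(\lambda_1)}=\frac{2(\beta+c)}{(1+\beta)(1+c)}\le2\epsilon<\frac{\tau^2}{32}.
$$

Finally, $h_k/F_k=W/(Q^2\hat F)+O(y^2)$. Using $S\ge\frac34$, $b_1\ge\frac32\epsilon$ and $c\le\epsilon$, we find

$$
(h_k/F_k)'(1)=2c-b_1-c\bigl(2S+\tfrac{1-c}2\bigr)\le\tfrac c2-b_1<0 .
$$

The second assertion follows from (3.1). □

For GKB-FP this has the following consequence.

**Theorem 4.4** *Under the assumptions of Sect. 2, suppose that $\phi^{(p)}$ has a convex fixed point, and start GKB-FP from the largest one, $\lambda^{(p)*}$. If $\phi$ has a convex fixed point $\lambda^*>\lambda^\circ$, then*

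$$
\rho(\lambda)>1-\frac{\tau_p^2}{32}>\frac{31}{32}\qquad\text{for all }\lambda\ge\lambda^*, \tag{4.15}
$$

*and there is $\lambda_1>\lambda^{(p)*}$ with*

$$
1\le\rho_p(\lambda_1)<\frac{32}{32-\tau_p^2},\qquad \frac{d\rho_p}{d\lambda}(\lambda_1)<0 . \tag{4.16}
$$

*Proof* By (3.2), $\lambda^*>\lambda^{(p)*}$. Immediately to the left of $\lambda^*$ we have $\rho_p\ge\rho>1$. Since $\phi^{(p)}$ has no convex fixed point beyond $\lambda^{(p)*}$, it follows that $\rho_p\ge1$ on $[\lambda^*,\infty)$. The minimum $\tau_p<1$ of $\rho_p$ is therefore attained at some $\lambda_0<\lambda^*$.

The minimum of $\rho$ on $[\lambda^*,\infty)$ is less than $1$ and is attained at an interior point $\lambda_1$. Thus (4.1) holds with $k=p$ and $\tau=\tau_p$, and Theorem 4.3 gives both assertions. □

**Corollary 4.5** *Start GKB-FP as in Theorem 4.4, and assume that all fixed points of $\phi$ are simple. Then it ends at the largest convex fixed point $\lambda^*$ of $\phi$ if either of the following holds:*

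*(i) $\rho(\lambda)\le1-\tau_p^2/32$ for some $\lambda>\lambda^*$, which is the case if $\rho$ falls to $31/32$ beyond $\lambda^*$;*

*(ii) no $\lambda_1>\lambda^{(p)*}$ satisfies (4.16).*

*Proof* Since $\rho\le\rho_p$, (3.2) shows that $\rho<1$ immediately to the right of $\lambda^\circ$. Being simple, $\lambda^\circ$ is convex. Theorem 4.4 excludes $\lambda^\circ<\lambda^*$. □

A line of slope $-31/32$ makes an angle $\arctan(1/63)<1^\circ$ with a line of slope $-1$. This is the geometric content of (4.15). For a well-formed projected corner the restriction is much stronger: if $\tau_p=0.1$, then $\rho>0.9996$ beyond any missed point.

Condition (ii) involves only $B_p$. Since any step with a convex fixed point can serve as $p$, it can be checked at the step where the computation is stopped.

## 5 Examples

### 5.1 A missed fixed point

Take

$$
A=\begin{pmatrix}12&0&0\\ \sqrt{22}&\sqrt5&0\\0&1&10\\0&0&1\end{pmatrix},\qquad g=e_1 .
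$$

The GKB matrices are the leading blocks of $A$, and

$$
F_2=\frac{x^2+28x+22}{x^2+172x+886},\qquad F=\frac{x^3+129x^2+2750x+22}{x^3+273x^2+18158x+72886}.
$$

The numerator of $h_2$ is

$$
(x^2-44x+166)^2+1152(x-7).
$$

It is negative at $x=4$ and positive for $x\ge7$. Thus $\phi^{(2)}$ has a convex fixed point, and all its fixed points lie below $\sqrt7$.

The numerator of $h$ is

$$
x^6+114x^5-5507x^4-454408x^3+21757648x^2-199238072x+1603492 .
$$

Its signs at $x=0,1,20,40,\infty$ are $+,-,+,-,+$. By Descartes' rule it has exactly four positive zeros, all simple. The convex fixed points of $\phi$ are $\lambda\approx0.090$ and $\lambda\approx5.75$.

Started at $p=2$, GKB-FP ends at the first of these. The claim in [2] that the limit is the largest convex fixed point therefore needs an additional hypothesis. The missed corner is shallow, as Theorem 4.4 requires; for instance, $\rho(\sqrt{40})\approx0.9977$.

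### 5.2 Sharpness

The next examples perturb $4x(1+x)/(1+6x+x^2)$, which agrees with $\sqrt x$ through third order at $x=1$.

**Theorem 5.1** *For every $\kappa<1/32$ there is a $4\times3$ problem for which GKB-FP, started as in Theorem 4.4 with $p=2$, misses a convex fixed point $\lambda^*>\lambda^\circ$ satisfying*

$$
\min_{\lambda\ge\lambda^*}\rho(\lambda)<1-\kappa\tau_2^2 .
$$

*Hence the coefficient $1/32$ in Theorems 4.3 and 4.4 is best possible.*

*Proof* We may assume $\kappa>0$. Choose $C>1$ with $\kappa<1/(32C)$. For small $a>0$, write

$$
P=1+(6+a)x+x^2=(x+\sigma_1^2)(x+\sigma_2^2).
$$

Since $\sigma_2^2<1<\sigma_1^2$, there are real $g_1,g_2\neq0$ with

$$
F^0:=\frac{4x(1+x)}{P}=\sum_{i=1}^2\frac{g_i^2\,x}{x+\sigma_i^2}.
$$

The associated function $h^0=F^0-2x(F^0)'$ is

$$
h^0=\frac{4x(x-1)\bigl[(x-1)^2-ax\bigr]}{P^2}.
$$

It changes from positive to negative at $x=1$, is negative on an interval $(1,x_a)$, and is positive beyond $x_a$. As $a\to0$, we have $x_a\to1$ and $d_a:=-\min_{x\ge1}h^0\to0$. Since $1-\rho=-h/(xF')$ and $(F^0)'(1)\to\frac12$, the corresponding slope function satisfies

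$$
1-\min_{\lambda\ge1}\rho^0=(2+o(1))\,d_a . \tag{5.1}
$$

Put $\vartheta=\frac{64}5Cd_a$. Let $A$ be $\operatorname{diag}(\sigma_1,\sigma_2,R)$ with a zero row appended, and let

$$
g=(g_1,\ g_2,\ \sqrt\vartheta R^{-4},\ R^{-1})^T .
$$

As $R\to\infty$, $F$ and its derivative converge to those of $F^0$, locally uniformly.

With $m_j=g^T(AA^T)^jg$, the Galerkin equations on $\mathcal K_2$ give

$$
F_2=m_0-(m_1,m_2)H^{-1}(m_1,m_2)^T,\qquad H=(m_{i+j}+xm_{i+j-1})_{i,j=1}^2 .
$$

The moments $m_0,\dots,m_3$ tend to those of the $2\times2$ problem defining $F^0$, while $m_4$ acquires the extra term $\vartheta$. So $H\to H^0+\vartheta e_2e_2^T$.

For the $2\times2$ problem, the second coordinate of $f_\lambda$ in the basis $A^Tg$, $A^TAA^Tg$ is $-1/P$. The Sherman–Morrison formula therefore gives

$$
F_2\to F^\vartheta=F^0+\vartheta/P^2+O(\vartheta^2).
$$

This expansion can be differentiated, uniformly for $0\le x\le2$ and small $a$. Accordingly, $h_2$ tends to

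$$
h^\vartheta=h^0+\vartheta\,\frac{P+4xP'}{P^3}+O(\vartheta^2).
$$

On $[1,x_a]$ the fraction tends to $5/64$ as $a\to0$. There we have $h^\vartheta\ge(C-1+o(1))d_a>0$. Beyond $x_a$ we have $h^\vartheta\ge h^0>0$, since $h_2\ge h$. Also $h^\vartheta(\infty)=4$.

For small $x$, $F^\vartheta=\vartheta+4x-(20+o(1))x^2+O(\vartheta x+\vartheta^2)$, with the corresponding expansion of the derivative. At $x=\sqrt{\vartheta/20}$ the limiting projected slope function thus satisfies

$$
(\rho^\vartheta)^2=(5+o(1))\vartheta=(64C+o(1))\,d_a . \tag{5.2}
$$

Now fix $a$ small and then take $R$ large. The convergence $h_2\to h^\vartheta$ is uniform on $[\frac12,\infty)$, because $H/x$ is positive definite and continuous in the moments and in $1/x\in[0,2]$. So $h_2>0$ on a half-line that contains $1$ in its interior. The function $\phi$ has a convex fixed point $\lambda^*$ near $1$, with $(\lambda^*)^2$ in that half-line. By (5.2), $\phi^{(2)}$ has a convex fixed point, and all its fixed points lie below $\lambda^*$. Hence $\lambda^*$ is missed. Finally, (5.1) and (5.2) give

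$$
1-\min_{\lambda\ge\lambda^*}\rho(\lambda)>\kappa\tau_2^2 .\qquad\square
$$

## 6 Conclusions

Golub–Kahan projection need not reveal the convex fixed points in decreasing order, and GKB-FP can therefore end at the wrong one. We have shown that this happens only within a universal margin. For inconsistent standard-form problems in exact arithmetic, with the method started from the largest projected convex fixed point, the slope beyond a missed corner never becomes as flat as $-(1-\tau_p^2/32)$. The coefficient $1/32$ is optimal, and failure can be excluded by a test on the bidiagonal matrix alone.

Our extremal examples have $\tau_p\to0$. We have not determined the best threshold independent of $\tau_p$; by Theorem 4.4 and Sect. 5.1 it lies between $31/32$ and $0.9978$. The corresponding constants for the functions $\sqrt\mu\,\phi$, $\mu\ne1$, used in [1, 4] also remain to be found.
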